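\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\ann}[1]{\langle #1\rangle}

\title{Grammars for Successful Formulas: One Agent versus Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
A formula of Public Announcement Logic (PAL) is successful if it stays true when it is announced. We ask whether the successful formulas over S5, with infinitely many propositional letters, can be generated up to equivalence by a grammar. For one agent we give a BNF grammar that does this. For two or more agents we prove that no BNF grammar does. With two or more agents and without common knowledge, we also prove that every definable connective which preserves success is trivial or dictatorial. In particular, every contingent formula has an unsuccessful substitution instance. Grammars that may repeat metavariables fail as well, if they are free of announcements and uniform over infinitely many agents. The case of unrestricted grammars with repeated metavariables remains open.
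\end{abstract}

\section{Introduction}
Public Announcement Logic, due to Plaza \cite{plaza}, describes how knowledge changes when a true statement is made to a group of agents. Announcing a formula deletes the worlds where it is false, and this may change the truth value of the formula itself. The book \cite{DEL} gives the background.

Formulas that always survive their own announcement are called successful \cite{gerbrandy,secret}. The Moore sentence $p\land\neg Kp$ is the best known formula that does not. Van Benthem asked for a syntactic characterization of the successful formulas \cite{lonely,open}. The model for such a result is the modal {\L}o\'s--Tarski theorem \cite{ANB}, in which a one-line grammar generates, up to equivalence, exactly the formulas preserved under submodels. Van Ditmarsch and Kooi \cite{secret} gave a grammar that generates only successful formulas, and observed that the obvious inductive clauses, such as closure under conjunction, are unsound.

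Holliday and Icard \cite{HI} solved the problem for one agent by conditions on normal forms, and showed that closure under disjunction fails too. Saraf and Sourabh \cite{SS} took up the case of several agents. They classified some strings of epistemic operators and some conjunctions of these, showed that closure under the possibility operator fails, and proposed to build a full characterization from such pieces. Since then, Holliday, Hoshi and Icard \cite{HHI} have shown that one can decide whether all substitution instances of a formula are valid. Yamada has given a multi-agent analysis of the related class of unknowable formulas \cite{Y1} and has studied announcements as operators on models \cite{Y2}. We know of no earlier result, positive or negative, on the existence of a complete grammar for success.

This paper settles that question for the usual kind of grammar and for two other formats. Say that a class of formulas \emph{captures success} if all its members are successful and every successful formula is equivalent to a member. We work over S5 with infinitely many letters.
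\begin{enumerate}
\item \emph{Some BNF grammar captures success if and only if there is just one agent} (Theorems \ref{one} and \ref{two}). The grammar may use announcements and any number of nonterminals. The negative half also holds with common knowledge.
\item \emph{With two or more agents, every connective that preserves success is trivial or dictatorial} (Theorem \ref{dict}). Here a connective is a formula of PAL without common knowledge, all of whose letters are argument places, and it may use each argument many times. Dictatorial means that one argument alone determines the models in which the compound is true everywhere. The failures of closure mentioned above are special cases. It follows that only valid and unsatisfiable formulas are successful under all substitutions.
\item \emph{No announcement-free grammar that is uniform over infinitely many agents captures success, even if it may repeat metavariables} (Theorem \ref{static}). Such grammars can contain clauses like ``$L_i\alpha\land L_j\alpha$ for Boolean $\alpha$'', which is one of the successful forms in \cite{SS}.
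\end{enumerate}
Success is decidable, so any negative result has to name a format.

Section 2 fixes notation. Sections 3, 4 and 5 prove the three results in order. Section 6 shows that a single schema captures success once a suitable operator is added, and Section 7 says what is left open.

\section{Preliminaries and Previous Work}
Let $\mathsf{Prop}$ be a countably infinite set of letters and $I$ a nonempty set of agents. Formulas are given by
\[\phi ::= \top \mid p \mid \neg\phi \mid \phi\land\phi \mid \phi\lor\phi \mid K_i\phi \mid \ann{\phi}\phi .\]
We put $\bot=\neg\top$, $L_i\phi=\neg K_i\neg\phi$ and $[\phi]\psi=\neg\ann{\phi}\neg\psi$. A formula is \emph{epistemic} if it has no announcements. It is \emph{positive} if it is built from Boolean formulas by $\land$, $\lor$ and the $K_i$. The common knowledge operator $C$ is included only where we say so.

A frame is a set $W$ with an equivalence relation $R_i$ for each agent, and a model $M$ is a frame with a valuation. For $X\subseteq W$, let $\sem{\phi}X$ be the set of worlds at which $\phi$ is true in the submodel $M|X$. The Boolean clauses are as usual, and
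\[\sem{K_i\phi}X=\{w\in X : R_i(w)\cap X\subseteq\sem{\phi}X\},\qquad
\sem{\ann{\phi}\psi}X=\sem{\psi}(\sem{\phi}X).\]
A nonempty set is \emph{connected} if any two of its worlds are joined by a path inside it. Truth at $w$ in $M|X$ depends only on the connected component of $w$ in $X$, and $C\phi$ says that $\phi$ holds throughout that component. In a product of frames the relations are taken coordinatewise.

\begin{definition}[\textbf{Fixed models and successful formulas}]
A model is fixed by $\phi$ if $\phi$ is true at all of its worlds. The formula $\phi$ is successful if $[\phi]\phi$ is valid, that is, if announcing $\phi$ always produces a model fixed by $\phi$.
\end{definition}
So $\phi$ is successful exactly when the map $X\mapsto\sem{\phi}X$ is idempotent in every model; this is the point of view of \cite{Y2}.

We use the following standard facts \cite{BRV,DEL}. Every formula is equivalent to an epistemic one and is invariant under bisimulation. An epistemic formula of modal depth at most $d$ is invariant under $d$-bisimulation. Positive formulas are preserved under submodels. Finally, by filtration, if some model is fixed by $\phi$ but not by $\psi$, then some finite connected model is.

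For a finite nonempty set $A$ of agents, write $\Diamond_A\phi=\bigvee_{i\in A}L_i\phi$.
\begin{lemma}\label{ball}
If $\chi$ is an epistemic formula of modal depth at most $d$ whose agents are in $A$, then $\Diamond_A^d\chi$ is successful.
\end{lemma}
\begin{proof}
Measure distance along the relations of $A$. The formula is true exactly on the union of the balls of radius $d$ around the worlds satisfying $\chi$. Its announcement keeps each of these balls. Hence each centre still satisfies $\chi$, and each world of the ball is still within distance $d$ of the centre. \qed
\end{proof}

\section{Characterization by BNF Grammars}
We read BNF in the usual way. There are finitely many productions, the symbol $p$ stands for an arbitrary letter, and different occurrences of a symbol in a production are expanded independently. Productions may also name particular letters.

\subsection{One agent}
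Consider the following grammar, with start symbol $\sigma$:
\begin{align*}
\alpha &::= \top\mid p\mid\neg\alpha\mid\alpha\land\alpha\mid\alpha\lor\alpha, &
\pi &::= \alpha\mid\pi\land\pi\mid\pi\lor\pi\mid K\pi,\\
\lambda &::= L\alpha\mid\lambda\land\lambda, &
\sigma &::= \top\mid\lambda\lor\sigma\mid\ann{\pi}\sigma .
\end{align*}
A $\sigma$-formula is a sequence of positive announcements, interleaved with instructions to stop if certain possibilities are still open.
\begin{example}
The formula $(p\land Lq)\lor(q\land Lp)$ is equivalent to $\ann{p\lor q}\big((Lp\land Lq)\lor\ann{\bot}\top\big)$.
\end{example}

\begin{theorem}\label{one}
For one agent, a formula is successful iff it is equivalent to a $\sigma$-formula.
\end{theorem}
\begin{proof}
It is enough to consider models that consist of one equivalence class $X$.

We show by induction that $\sigma$-formulas are successful. A $\lambda$-formula is true everywhere or nowhere in $X$. In the first case announcing $\lambda\lor\sigma$ changes nothing. In the second it produces $\sem{\sigma}X$, which is fixed by $\sigma$ and hence by $\lambda\lor\sigma$. Announcing $\ann{\pi}\sigma$ produces $\sem{\sigma}(\sem{\pi}X)$. This set is fixed by $\sigma$, and it is fixed by $\pi$ because $\pi$ is positive. So it is fixed by $\ann{\pi}\sigma$.

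Conversely, let $\phi$ be successful. Identify each valuation $v$ of the letters of $\phi$ with the conjunction of literals that describes it. Up to bisimulation, the models are then the nonempty sets of valuations. List them as $S_1,\dots,S_m$ in order of non-increasing size, and put $T_j=\sem{\phi}S_j$. Let $\sigma_{m+1}=\top$ and
\[\sigma_j=\begin{cases}
\big(\bigwedge_{v\in S_j}Lv\big)\lor\sigma_{j+1} & \text{if } T_j=S_j,\\[2pt]
\big\langle\bigvee_{v\in T_j}v\lor\bigvee_{v\in S_j}K\neg v\big\rangle\,\sigma_{j+1} & \text{otherwise.}
\end{cases}\]
We prove by downward induction on $j$ that $\sem{\sigma_j}S_l=T_l$ for all $l\ge j$. If $l>j$, then $S_l$ misses a member of $S_j$. So the conjunction in the first case is false throughout $S_l$, and the announced formula in the second case is true throughout $S_l$. Either way $\sem{\sigma_j}S_l=\sem{\sigma_{j+1}}S_l=T_l$.

Let $l=j$. The first case is clear. In the second case $\sem{\sigma_j}S_j=\sem{\sigma_{j+1}}T_j$. The set $T_j$ is empty or comes later in the list, so this equals $\sem{\phi}T_j$, which is $T_j$ because $\phi$ is successful. Thus $\sigma_1$ is equivalent to $\phi$. \qed
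\end{proof}

\subsection{Two or more agents}
We need only one property of BNF grammars.
\begin{definition}[\textbf{Letter-blind class}]
A class of formulas is letter-blind if there is a finite set $F$ of letters such that the class is closed under replacing one occurrence of a letter outside $F$ by any other letter outside $F$.
\end{definition}
Every BNF grammar generates a letter-blind class, with $F$ the set of letters that it names. This stays true under arbitrary side conditions on agents, modal depth or the shape of formulas.

For distinct agents $a,b$ and a letter $p$, let
\[\beta(p)=\neg p\land(K_a\neg p\lor L_bp).\]
This formula is successful, since no $p$-world is left after it is announced.

\begin{theorem}\label{two}
Suppose there are at least two agents. A letter-blind class of successful formulas contains no formula equivalent to $\beta(p)$ for $p\notin F$. Hence no BNF grammar captures success. The same holds in the language with $C$.
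\end{theorem}
\begin{proof}
Let $M$ have worlds $W=\{u,w,v\}$. The classes of $R_b$ are $\{u,w\}$ and $\{v\}$, and every other agent has the universal relation. The letter $p$ is true at $u$ only, and all other letters are false everywhere. Then $\sem{\beta(p)}W=\{w\}$. Suppose that a member $\psi$ of the class is equivalent to $\beta(p)$.

Let $\kappa_1,\dots,\kappa_r$ be the outermost occurrences in $\psi$ of subformulas of the form $C\eta$ or $K_i\eta$ with $i\ne b$. When $\psi$ is evaluated in $M$, each occurrence $\kappa_j$ is evaluated on exactly one set $X_j\subseteq W$, determined by the announcements in whose scope it lies. If that set is empty, the value of $\kappa_j$ is irrelevant and we take $X_j=W$ instead. The formula $\kappa_j$ is true everywhere or nowhere in $M|X_j$. Let $c_j$ be $\top$ or $\bot$ accordingly, and let $\psi^\flat$ be the result of replacing each $\kappa_j$ by $c_j$. Then $\sem{\psi^\flat}W=\{w\}$.

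The only agent in $\psi^\flat$ is $b$, and $\{v\}$ is a class of $R_b$. Since $\psi^\flat$ is false at $v$, we have $\sem{\psi^\flat}\{v\}=\emptyset$. The submodels on $\{v\}$ and $\{w\}$ are isomorphic, so $\sem{\psi^\flat}\{w\}=\emptyset$.

We now find a member of the class that behaves like $\psi^\flat$. Choose distinct letters $p_1,\dots,p_r$ that differ from $p$, lie outside $F$ and do not occur in $\psi$. Let $\psi^\circ$ be obtained by replacing $p$ by $p_j$ inside $\kappa_j$, for each $j$. It belongs to the class. Put $Z=X_1\times\dots\times X_r$ and take the product frame $W\times Z$. Let $p$ be true where the $W$-coordinate is $u$, let $p_j$ be true where the $X_j$-coordinate is $u$, and let all other letters be false.

For nonempty $Y\subseteq W$, the projection of $Y\times Z$ onto $X_j$ is a bisimulation for the letters of the renamed $\kappa_j$, once $p_j$ is read as $p$. So the renamed $\kappa_j$ has the value $c_j$ throughout $Y\times Z$, whatever $Y$ is. An induction over the part of $\psi$ outside the $\kappa_j$ now gives
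\[\sem{\psi^\circ}(Y\times Z)=(\sem{\psi^\flat}Y)\times Z\qquad\text{for all }Y\subseteq W.\]
Announcing $\psi^\circ$ therefore leaves the nonempty set $\{w\}\times Z$, and there $\psi^\circ$ is false. So $\psi^\circ$ is unsuccessful, a contradiction. \qed
\end{proof}

\section{Characterization of Success-Preserving Connectives}
The last proof used the fact that a BNF grammar cannot require two subformulas to be equal. An inductive definition can. For instance, if $\psi$ is successful and $\chi$ is arbitrary, then
\begin{equation}\label{guard}
\ann{\psi\lor\chi}\psi\quad\text{is successful.}
\end{equation}
Indeed, its announcement ends with an announcement of $\psi$, so it produces a model fixed by $\psi$, and such a model is fixed by $\ann{\psi\lor\chi}\psi$. We now determine all clauses of this kind. Throughout the section, $a$ and $b$ are distinct agents.

\begin{definition}[\textbf{Success-preserving connective}]
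A connective is a formula $\theta(x_1,\dots,x_k;x_{k+1},\dots,x_m)$ with no letters other than those displayed, where $0\le k\le m$. An admissible instance is a formula $\theta(\psi_1,\dots,\psi_m)$ in which $\psi_1,\dots,\psi_k$ are successful and the other arguments are arbitrary. The connective preserves success if all its admissible instances are successful.
\end{definition}

\begin{theorem}\label{dict}
Suppose there are at least two agents. A connective $\theta$ without $C$ preserves success iff one of the following holds.
\begin{enumerate}
\item All admissible instances are unsatisfiable.
\item All admissible instances are valid.
\item There is $j\le k$ such that every admissible instance $\theta(\psi_1,\dots,\psi_m)$ fixes exactly the models fixed by $\psi_j$, and its announcement always produces such a model.
\end{enumerate}
\end{theorem}
We call $\theta$ trivial in the first two cases and, borrowing the word from social choice, dictatorial in the third. Each case clearly implies that $\theta$ preserves success. For the converse we fix a success-preserving $\theta$ and first replace formulas by operators.

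\subsection{Operators on finite frames}
\begin{definition}[\textbf{Operator}]
An operator on a finite frame is a map $f$ on its subsets such that $f(X)\subseteq X$, and $f(X)$ is the union of the sets $f(Z)$ for the connected components $Z$ of $X$.
\end{definition}
Every formula defines an operator in every finite model. The converse holds for a suitable valuation.

\begin{lemma}\label{real}
Give each world of a finite frame its own letter, true only at that world. Then every operator $f$ is defined by a formula. If $f$ is idempotent, it is defined by a successful formula.
\end{lemma}
\begin{proof}
Consider the pointed submodels $(Z,w)$ with $Z$ connected. No two are bisimilar, since the letter at the point determines $w$ and the reachable letters determine $Z$. They are finite and finitely many. So for each of them there is an epistemic formula $\delta_{Z,w}$ that is true in it and false in all the others. The formula $\gamma=\bigvee\{\delta_{Z,w}: w\in f(Z)\}$ defines $f$.

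Suppose $f$ is idempotent. Apply Lemma \ref{ball} to $\bigvee\{\delta_{Z,w}: f(Z)=Z,\ w\in Z\}$. We get a successful formula $\rho$ such that, for connected $Z$, the set $\sem{\rho}Z$ is $Z$ if $f(Z)=Z$ and is empty otherwise. The formula $\ann{\rho\lor\gamma}\rho$ is successful by (\ref{guard}). For connected $Z$ we have $\sem{\rho\lor\gamma}Z=f(Z)$. By idempotence $f$ leaves each component of $f(Z)$ unchanged, so $\rho$ holds throughout $f(Z)$. Hence $\ann{\rho\lor\gamma}\rho$ defines $f$. \qed
\end{proof}

Let $f=(f_1,\dots,f_m)$ be a tuple of operators and $\eta$ a subformula of $\theta$. Define $\eta_f(X)$ by the semantic clauses, with $f_j(X)$ as the value of $x_j$ on the domain $X$. Call $f$ \emph{admissible} if $f_1,\dots,f_k$ are idempotent. By Lemma \ref{real}, \emph{the map $\theta_f$ is idempotent for every admissible $f$ on every finite frame.}

The next lemma is the main step. If it failed, we could line up copies of $N$ so that a deletion in one copy causes a deletion further along at the next announcement.

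\begin{lemma}\label{switch}
Let $f$ and $g$ be admissible tuples on a finite connected frame $N$. Suppose that $f_j(X)=g_j(X)$ for all $j$ and all $X\ne N$. Suppose also that $f_j(N)=N$ iff $g_j(N)=N$, for all $j\le k$. Then $\theta_f(N)=N$ iff $\theta_g(N)=N$.
\end{lemma}
\begin{proof}
By symmetry it suffices to assume $\theta_f(N)=N$ and prove $\theta_g(N)=N$. Let $\ell_\eta$ be the number of occurrences of letters and knowledge operators in $\eta$. Put $\ell=\ell_\theta$, $D=2\ell+1$ and $n=(\ell+1)D$.

The \emph{chain} $P_n$ is the frame on $\{0,\dots,n\}$ in which $R_a$ links $2t$ with $2t+1$, $R_b$ links $2t+1$ with $2t+2$, and all other relations are the identity. For $X\subseteq N\times P_n$ put $X_t=\{u:(u,t)\in X\}$. Call a position $t$ \emph{quiet in $X$} if $t\ge D$ and $N\times[t-D,t]\subseteq X$. Define $h_j(X)$ by
\[h_j(X)_t=\begin{cases}f_j(X_t)&\text{if $t$ is quiet in $X$,}\\ g_j(X_t)&\text{otherwise.}\end{cases}\]

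Each $h_j$ is an operator on $N\times P_n$. To see this, let $Z$ be a component of $X$. Then $Z_t$ is a union of components of $X_t$. If $Z_t\ne\emptyset$, then $t$ is quiet in $X$ iff it is quiet in $Z$, because $N\times[t-D,t]$ is connected. So $h_j(X)\cap Z=h_j(Z)$.

For $j\le k$ the operator $h_j$ is idempotent. If $f_j(N)=N$, then $f_j=g_j$ and this is clear. Otherwise each $h_j(X)_t$ is a proper subset of $N$ and is a value of $f_j$ or of $g_j$. That map leaves it unchanged, and so does the other, since the two agree on proper subsets. Thus $h$ is admissible and $\theta_h$ is idempotent.

The following hold for every subformula $\eta$ of $\theta$, all $X\subseteq N\times P_n$ and all $Q\subseteq N$.
\begin{enumerate}
\item[(i)] If $s\ge0$ and $X_t=Q$ for all $t\in[s,n]$, then $\eta_h(X)_t=\eta_f(Q)$ for all $t\in[s+\ell_\eta D,n]$.
\item[(ii)] Let $J\subseteq[0,n]$ be an interval with no position quiet in $X$, and let $X_t=Q$ for all $t\in J$. Then $\eta_h(X)_t=\eta_g(Q)$ whenever $[t-\ell_\eta,t+\ell_\eta]\subseteq J$.
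\end{enumerate}
Both are proved by induction on $\eta$. For $\eta=x_j$ in (i), either $Q=N$ and $t$ is quiet, or $f_j(Q)=g_j(Q)$. For $\eta=x_j$ in (ii), use the definition of $h_j$. The Boolean cases are immediate. The operator $K_i$ at position $t$ inspects position $t$ and at most one neighbour. If the domain and the value of the argument are the same at these positions, it acts as it does in $N$. For $\ann{\eta}\eta'$, apply the hypothesis to $\eta$, and then to $\eta'$ with the domain $\eta_h(X)$ and the shortened interval. In (ii) this is allowed because a position that is not quiet in $X$ is not quiet in any subset of $X$.

Let $Y=\theta_h(N\times P_n)$. By (i), $Y_t=N$ for all $t\ge\ell D$. Let $s$ be the greatest position with $Y_s\ne N$, or $s=-1$ if there is none. Then $J=[s+1,s+D]$ lies in $[0,n]$, and $Y_t=N$ for $t\in J$. No $t\in J$ is quiet in $Y$: if $s=-1$ then $t<D$, and otherwise $s\in[t-D,t]$. Apply (ii) at the midpoint $t=s+\ell+1$. Since $\theta_h$ is idempotent,
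\[\theta_g(N)=\theta_h(Y)_t=Y_t=N. \]
This proves the lemma. \qed
\end{proof}

\subsection{Finding the dictator}
For $e\in\{0,1\}^k$, let $\tau(e)$ be the truth value of $\theta$ in the one-world model where $x_j$ has the value $e_j$ for $j\le k$ and is false for $j>k$.

\begin{proposition}\label{bool}
Let $\theta(\psi_1,\dots,\psi_m)$ be an admissible instance and $M$ a finite connected model. For $j\le k$, let $e_j=1$ iff $M$ is fixed by $\psi_j$. Then $M$ is fixed by the instance iff $\tau(e)=1$.
\end{proposition}
\begin{proof}
Let $N$ be the frame of $M$ and $f_j$ the operator defined by $\psi_j$. Let $g_j$ agree with $f_j$ on proper subsets of $N$. Put $g_j(N)=N$ if $j\le k$ and $e_j=1$, and $g_j(N)=\emptyset$ otherwise. Since $N$ is connected, each $g_j$ is an operator, and it is idempotent for $j\le k$. By induction, $\eta_g(N)$ is $N$ or $\emptyset$ according as $\eta$ is true or false in the one-world model that defines $\tau(e)$. So $\theta_g(N)=N$ iff $\tau(e)=1$, and Lemma \ref{switch} applies. \qed
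\end{proof}

\begin{proposition}\label{proj}
The function $\tau$ is constant or is a projection $e\mapsto e_j$.
\end{proposition}
\begin{proof}
Letters are successful, so $\phi=\theta(x_1,\dots,x_k,\bot,\dots,\bot)$ is an admissible instance. Let $d$ be the modal depth of an equivalent epistemic formula, and write $\mathbf 1=(1,\dots,1)$. For $e,e'\in\{0,1\}^k$, let $M(e,e')$ be a chain made of three consecutive blocks of $2d+1$ worlds, carrying the valuations $e$, $\mathbf 1$ and $e'$. By Proposition \ref{bool}, it is fixed by $\phi$ iff $\tau(e\land e')=1$.

If $\tau(e\land e')=1$, then $\phi$ is true at the first world of $M(e,e')$. That world is $d$-bisimilar to the one-world model with valuation $e$, so $\tau(e)=1$. Thus $\tau$ is monotone.

If $\tau(e)=\tau(e')=1$, then $M(e,\mathbf 1)$ and $M(\mathbf 1,e')$ are fixed by $\phi$. No ball of radius $d$ meets both outer blocks, so each such ball in $M(e,e')$ also occurs in one of these two models. Hence $M(e,e')$ is fixed and $\tau(e\land e')=1$. It follows that either $\tau$ is constantly $0$, or $\tau(e)=\bigwedge_{j\in S}e_j$ for some $S\subseteq\{1,\dots,k\}$.

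Suppose that $S$ contains distinct $i$ and $j$. Take
\[\psi_i=L_ap\land L_a\neg p,\qquad \psi_j=L_bp\land L_b\neg p,\]
and let all other arguments be $\top$. These formulas are successful, since $\psi_i$ keeps or deletes whole classes of $R_a$ according to their valuations, and likewise for $\psi_j$. Let $\phi'$ be the resulting instance. Let $B$ have two worlds, with $p$ true at just one, $R_a$ and $R_b$ universal, and all other relations the identity. By Proposition \ref{bool}, $B$ is fixed by $\phi'$.

Let $d'$ be the modal depth of an epistemic equivalent of $\phi'$. In a long enough chain with $p$ true at the even positions, a world in the middle is $d'$-bisimilar to a world of $B$. So it survives the announcement of $\phi'$. Its component in the result is a finite interval, which is fixed by $\phi'$ because $\phi'$ is successful. By Proposition \ref{bool} this interval is fixed by both $\psi_i$ and $\psi_j$. But its first world is alone in its $a$-class or in its $b$-class, a contradiction. So $S$ has at most one element. \qed
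\end{proof}

\begin{proof}[of Theorem \ref{dict}]
Combine Propositions \ref{bool} and \ref{proj} with filtration. If $\tau$ is constantly $1$, an admissible instance fixes every model and so is valid. If $\tau$ is constantly $0$, it fixes no nonempty model; being successful, it is unsatisfiable. If $\tau(e)=e_j$, it fixes the same models as $\psi_j$; being successful, it always produces one of them. \qed
\end{proof}

The connectives $\neg x_1$, $x_1\land x_2$, $x_1\lor x_2$, $\ann{x_1}x_2$ and $L_ax_1$ fail all three conditions, already when the arguments are letters. So the theorem includes the corresponding failures of closure in the multi-agent language. The case $k=0$ gives the following.

\begin{corollary}\label{subst}
With at least two agents, every formula without $C$ that is neither valid nor unsatisfiable has an unsuccessful substitution instance.
\end{corollary}
The basic example $K_aL_bp$ of \cite{SS} is such an instance of $K_ap$. The theorem also shows that inductive clauses contribute very little to a definition of success.

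\begin{corollary}
Suppose there are at least two agents. Close a class $\mathcal S$ of successful formulas under all success-preserving connectives without $C$, using arbitrary formulas in the unrestricted places. Every formula obtained is valid, is unsatisfiable, or fixes the same models as a member of $\mathcal S$. In particular, for no $d$ does the closure of the positive formulas together with the successful epistemic formulas of depth at most $d$ capture success.
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{dict} by induction. For the second, take the chain $P_{d+1}$ with $p$ true only at $0$ and all other letters false. The successful formula $\Diamond_{\{a,b\}}^{d+1}p$ fixes this model but not its submodel $\{d+1\}$. A positive formula, or one of depth at most $d$, that fixes the first model also fixes the second. \qed
\end{proof}

\section{Grammars with Repeated Metavariables}
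Theorem \ref{two} allows auxiliary nonterminals but no repetition. Theorem \ref{dict} allows repetition, but only of successful or arbitrary formulas. Here we allow both devices in the epistemic language.

\begin{definition}[\textbf{Static uniform grammar}]
A static uniform grammar has finitely many nonterminals, each with a finite list of agent arguments, and a start symbol with no arguments. It has finitely many productions of the form
\[A(\bar\imath)::=\theta(x_1,\dots,x_m)\quad\text{where } x_1:B_1(\bar\imath_1),\ \dots,\ x_m:B_m(\bar\imath_m).\]
Here $\theta$ is an epistemic formula built from the metavariables $x_j$, letters and variables for letters. All agent positions hold variables, and a production may require some of these to have distinct values. To apply it, choose values for its agent and letter variables, derive one formula from each $B_j$ with the chosen arguments, and substitute that formula for all occurrences of $x_j$.
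\end{definition}
\begin{example}
If $B$ generates the Boolean formulas, then ``$S::=L_ix\land L_jx$ where $x:B$'' generates the successful formulas $L_i\alpha\land L_j\alpha$. This class is not letter-blind.
\end{example}

For distinct agents $1,\dots,n$, the following formula is successful by Lemma \ref{ball}:
\[\mu_n=\bigvee_{j=1}^nL_j\,(p\land L_1\neg p\land\dots\land L_n\neg p).\]

\begin{theorem}\label{static}
Suppose there are infinitely many agents. Let $G$ be a static uniform grammar that generates only successful formulas, and let every production have fewer than $n$ agent variables. Then $G$ generates no formula equivalent to $\mu_n$. Hence no static uniform grammar captures success.
\end{theorem}
\begin{proof}
Suppose that $\psi$ is equivalent to $\mu_n$ and has a derivation tree, with one node for each application of a production and one child for each of its metavariables. A node \emph{mentions} the values of its agent variables. For each agent $i$, split the nodes that mention $i$ into connected components. In each component replace $i$ by a new agent, which we call a \emph{copy} of $i$. Arguments passed from parent to child are renamed consistently, and equalities and inequalities at each node are preserved. So we have a derivation of a formula $\psi^\circ$, and $\psi^\circ$ is successful. Let $\Gamma$ be the set of all copies, and $\Gamma(u)$ the set of those mentioned at or below the node $u$.

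For $S\subseteq\Gamma$, let $M_S$ have worlds $0$ and $1$, with $p$ true only at $1$ and all other letters false. The agents in $S$ have the universal relation and the others have the identity. In a one-world model $\psi^\circ$ agrees with $\psi$, so it is false. Since it is successful, it must be true at both worlds of $M_S$ or at neither. In the first case call $S$ \emph{accepted}. If all copies of each agent have the same relation, then $\psi^\circ$ is evaluated just as $\psi$ is. Hence $\Gamma$ is accepted, and
\begin{equation}\label{rej}
\text{for each $j\le n$, the set $\Gamma$ without the copies of $j$ is not accepted.}
\end{equation}
Call a node $u$ \emph{decisive} if every $S$ with $\Gamma(u)\subseteq S\subseteq\Gamma$ is accepted.

\smallskip\noindent\emph{Claim.} Suppose that $u$ is not decisive and that the copy $c$ is mentioned only at or below $u$. If $S\supseteq\Gamma(u)$ is accepted, then so is $S\setminus\{c\}$.

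\smallskip
To prove this, choose $S'\supseteq\Gamma(u)$ that is not accepted. Take the disjoint union of $M_S$, on $\{0,1\}$, and $M_{S'}$, on $\{0',1'\}$. Change $R_c$ so that its classes are $\{0,1'\}$ and $\{0',1\}$. For the agents in $\Gamma(u)$, forgetting primes is a bisimulation onto the two-world model with universal relations. So the formula derived at $u$ has the same truth values at the four worlds as it had before the change. Every occurrence of $K_c$ in $\psi^\circ$ lies inside an occurrence of that formula, so the same holds for $\psi^\circ$. Thus $\psi^\circ$ is true exactly at $0$ and $1$, and announcing it produces $M_{S\setminus\{c\}}$. Since $\psi^\circ$ is successful, the claim follows.

\smallskip
The root is decisive. Choose a decisive node $v$ with no decisive node strictly below it, and an agent $j\le n$ that $v$ did not mention in the original derivation. The nodes that mention a given copy of $j$ form a connected set avoiding $v$. So they lie either all strictly below $v$, or all outside the subtree of $v$. Remove the copies of the second kind from $\Gamma$. What remains contains $\Gamma(v)$, so it is accepted.

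Now remove the copies of the first kind one at a time, in order of non-decreasing depth of the topmost node that mentions them. Let $c$ be the next copy and $u$ its topmost node. Then $u$ is not decisive. Any other copy of $j$ in $\Gamma(u)$ is mentioned only strictly below $u$, so it has not yet been removed. Hence the current set contains $\Gamma(u)$, and by the claim it stays accepted when $c$ is removed. In the end all copies of $j$ are gone and the set is still accepted, contrary to (\ref{rej}). \qed
\end{proof}
The proof uses only finitely many agents for each $G$. So it also excludes a single static uniform grammar that captures success for every finite set of agents.

\section{Other Results}
Corollary \ref{subst} depends on the choice of operators. With either of two standard additions, one schema captures success.

Let $I$ be finite. A pointed model $(M',w')$ is a \emph{refinement} of $(M,w)$ if $w$ and $w'$ are linked by a relation that preserves the values of letters and matches every step in $M'$ by a step in $M$ \cite{RML}. The formula $\forall\phi$ says that $\phi$ holds in every S5 refinement. Hales, French and Davies \cite{HFD} proved that, over multi-agent S5, every formula with refinement quantifiers is equivalent to an epistemic formula. The first schema below rests on observations about $C$ in \cite{secret}.

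\begin{proposition}\label{schema}
Let $I$ be finite. Every instance of $\ann{\chi}C\chi$ and of $\ann{\forall[\chi]\chi}\chi$ is successful. If $\chi$ is successful, both are equivalent to $\chi$.
\end{proposition}
\begin{proof}
Announcing $\ann{\chi}C\chi$ leaves the components of $\sem{\chi}W$ that are fixed by $\chi$. Their union is fixed by $\chi$, and hence by $\ann{\chi}C\chi$. If $\chi$ is successful, all components are left.

Let $\pi=\forall[\chi]\chi$. Submodels are refinements and refinements compose, so $\pi$ implies $[\chi]\chi$ and is preserved under submodels. Put $X=\sem{\pi}W$ and $Y=\sem{\chi}X$. Both are fixed by $\pi$. Then $[\chi]\chi$ holds throughout $M|X$, so $Y$ is fixed by $\chi$. Hence $Y$ is fixed by $\ann{\pi}\chi$. If $\chi$ is successful, then $\pi$ is valid. \qed
\end{proof}
For one agent the first schema is $\ann{\chi}K\chi$. So Theorem \ref{dict} and Corollary \ref{subst} need both the second agent and the absence of $C$. The second schema gives a normal form whose instances all reduce to epistemic formulas. Unlike the grammar of Theorem \ref{one}, however, both schemas work by building a test for success into the formula.

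\section{Discussion for the General Case and Conclusion}
If a syntactic characterization means a BNF grammar, as in the {\L}o\'s--Tarski theorem, then the problem has a positive answer for one agent and a negative answer for every larger number. The same boundary appears for characterizations by substitution schemas without $C$. The reasons differ. In Theorem \ref{two}, success depends on the identity of letters under the operators of different agents. In Theorem \ref{dict}, two agents allow arbitrarily long chains, along which an argument can see further than the connective applied to it.

We have not excluded every kind of grammar. Two questions remain.
\begin{enumerate}
\item Can a grammar capture multi-agent success if it combines announcements, repeated metavariables and auxiliary nonterminals? For a fixed finite set of at least two agents, this is open even without announcements.
\item Does Theorem \ref{two} extend to BNF grammars written for a fixed finite set of letters? Our proof needs fresh letters.
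\end{enumerate}
Descriptions with side conditions that compare subformulas, in the manner of \cite{HI}, are also outside the scope of our negative results. Theorem \ref{two} shows that any complete description of the multi-agent case must, by repetition or by such conditions, refer to the identity of letters.

\end{document}
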